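\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\XX}{\mathcal X}
\newcommand{\va}{\boldsymbol a}
\newcommand{\ve}{\boldsymbol e}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vq}{\boldsymbol q}
\newcommand{\vu}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\inner}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Explicit Samples for Shallow Networks]{Explicit Sampling Sets of Linear Size for Shallow Neural Networks}
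\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study point sets on which the values of a shallow sigmoid or tanh network, with $m$ neurons and $d$ inputs, determine the network everywhere. Xia and Xu constructed such a set of size exponential in $m$. Generic sets of linear size are also known to work, but the proofs do not exhibit one. We give a closed formula for a set of $2md+5m$ rational points, of bit length polynomial in $m$ and $d$, that identifies every such network with arbitrary real weights. More generally, for $1\le t\le m$ the formula gives $2m(d+2)+t$ points of bit length $(2md)^{O(m/t)}$. At $t=1$ this equals the number obtained for generic points by counting dimensions.

We also show that no set of $2md$ points suffices. Hence our sets have the optimal order for all $m$ and $d$, and the optimal leading constant as $d\to\infty$. The proof combines a singly exponential form of Ax's theorem on algebraic tori with the Galois theory of radicals.
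\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
A univariate polynomial of degree less than $n$ is determined by its values at $1,\ldots,n$. These points are as few as possible, and they can be written down in advance. We look for points with similar properties for the shallow networks
\begin{equation}\label{eq:net}
f_{\NN}(\vx)=\sum_{k=1}^m s_k\,\sigma(\inner{\va_k,\vx}+b_k)+c,\qquad \vx\in\R^d.
\end{equation}
Here $\NN$ collects the parameters $\va_k\in\R^d$ and $b_k,s_k,c\in\R$, and $\sigma$ is either $\mathrm{Sigmoid}(x)=(1+\exp(-x))^{-1}$ or $\tanh(x)$. Following \cite{XX}, we write $\NN\sim\NN'$ when $f_\NN=f_{\NN'}$ on $\R^d$, and we call a network \emph{irreducible} when no equivalent network has fewer neurons.

\begin{defi}
A set $\XX\subset\R^d$ is \emph{$m$-universal} if any two networks with at most $m$ neurons that agree on $\XX$ are equivalent.
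\end{defi}

Xia and Xu \cite{XX} showed that for ReLU networks no finite set has this property when $m,d\ge2$. For the two activations above, they constructed a deterministic set of
\begin{equation}\label{eq:XX}
\Big(\tbinom{4m}{2}(d-1)+1\Big)\cdot 2^{2m}
\end{equation}
points that separates all irreducible networks with $m$ neurons, and they proposed reducing this number. Since \eqref{eq:net} has only $m(d+2)+1$ parameters, one may ask for the following.

\begin{question}\label{Q}
Can one write down an $m$-universal set with $O(md)$ points? Can it consist of rational points computable in deterministic time polynomial in $m$ and $d$?
\end{question}

\subsection{Our Contribution}

\subsubsection{Explicit Sampling Sets}
Theorem \ref{th:main} answers both parts of Question \ref{Q} affirmatively. It replaces \eqref{eq:XX} by $2m(d+2)+t$ for any $1\le t\le m$. The points are dyadic rationals given by a single formula, and their bit length is polynomial whenever $t$ is at least a fixed fraction of $m$. The weights need not be bounded, separated or generic.

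The proof clears denominators, so that each sample becomes a polynomial equation in the exponentials of the weights. The integer parts of our points grow geometrically. This forces the solution varieties to have the expected dimension until the inner weights $\va_k$ are constant on them. From then on these weights are logarithms of algebraic numbers of controlled height. The fractional parts of the later points then introduce new radicals, and this keeps the dimension falling.

\subsubsection{A Lower Bound}
Theorem \ref{th:lower} shows that every $m$-universal set has more than $2md$ points. Our sets are therefore within a factor $1+5/(2d)$ of the smallest possible, whether explicit or not.

\subsection{Related Works}

\subsubsection{Finite Samples for Identifiability}
Sussmann \cite{Sus} proved that the function computed by an irreducible tanh network determines its parameters up to permutations and signs. For analytic families with $P$ parameters, Sontag \cite{S96,S02} proved that $P+1$ generic inputs distinguish one given function from all the others, and that $2P+1$ generic inputs distinguish all pairs. The finite witness theorem \cite{Amir} is a general form of this principle. It was recently used to identify deep networks from $2P+1$ generic samples in \cite{GT,Sar}, and \cite{Sar} also gives architectures for which an open set of $(2P-2)$-tuples fails. A difference of two networks \eqref{eq:net} has $2m(d+2)$ parameters up to scaling, so Sontag's theorem yields $2m(d+2)+1$ generic points in our setting.

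These results exclude an unspecified null set, and they do not certify any given tuple. For some analytic families every rational tuple fails \cite[Example 2.6]{S26}. The closest explicit construction is that of \cite{XX}. We take two ideas from it: clearing the denominators of the sigmoids, and using directions of which any $d$ are linearly independent.

\subsubsection{Explicit Substitutes for Generic Points}
For polynomial families, generic test points \cite{HS} can be replaced by rapidly growing integers, as in the witness theorem of \cite{BCSS} and the witness sequences of \cite{Koi}. These integers have exponentially many digits. Moreover, the method needs a bound on the degree in the input variable, whereas our inputs occur as exponents.

\subsubsection{Intersections with Cosets of Tori}
Ax's theorem \cite{Ax} implies that the excess intersections of a variety with cosets of subtori are accounted for by finitely many subtori \cite{Zil,BMZ}. Related effective results appear in \cite{Hab,BD}. We need a bound that is singly exponential in a polynomial in the ambient dimension, and we prove one in Theorem \ref{th:ax}. Its proof combines Ax's argument with closed forms, a stabilizing chain of the kind used in zero estimates \cite{Phi}, and an interpolation estimate in the spirit of Chardin and Philippon \cite{CP}.

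\section{Main Results}

\subsection{Explicit Sampling Sets}
Fix integers $m,d\ge1$ and $1\le t\le m$, and put
\[
N:=2m(d+2)+t,\qquad R:=20m^2d,\qquad \theta:=2^{R^5}.
\]
For $1\le j\le N$, let
\[
\ell_j:=\big\lfloor \max\{j-2md,\,0\}/t\big\rfloor,\qquad G_j:=R^{6+4\ell_j},
\]
and define $\vx_j\in\Q^d$ by
\begin{equation}\label{eq:points}
x_{j,i}:=\theta^{\,j}\,j^{\,i-1}+2^{-(jd+i)G_j},\qquad i=1,\ldots,d.
\end{equation}

\begin{theorem}\label{th:main}
Let $\sigma=\mathrm{Sigmoid}$ or $\sigma=\tanh$, and let $f_\NN$ and $f_{\NN'}$ be networks with at most $m$ neurons and arbitrary real parameters. If
\[
f_\NN(\vx_j)=f_{\NN'}(\vx_j),\qquad j=1,\ldots,2m(d+2)+t,
\]
then $\NN\sim\NN'$. Each coordinate in \eqref{eq:points} has at most $R^{13+16m/t}$ binary digits.
\end{theorem}
\begin{proof}
See Section \ref{sec:main}.
\end{proof}

The choices $t=m$, $t=\lceil\varepsilon m\rceil$ and $t=1$ give the following.

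\begin{coro}
A deterministic algorithm outputs an $m$-universal subset of $\Q^d$ with
\begin{enumerate}[{\rm (i)}]
\item $2md+5m$ points, in time polynomial in $m$ and $d$;
\item $2m(d+2)+\lceil\varepsilon m\rceil$ points, in time polynomial in $m$ and $d$, for each fixed $\varepsilon\in(0,1]\cap\Q$;
\item $2m(d+2)+1$ points, in time $(2md)^{O(m)}$.
\end{enumerate}
\end{coro}

\begin{remark}
Invertible affine maps preserve $m$-universality. Multiplying by a power of two therefore moves our sets into $\Z^d$ or into $[0,1]^d$, with essentially the same bit length.
\end{remark}

\begin{remark}
Like the theorem of Xia and Xu, Theorem \ref{th:main} concerns exact values. It asserts neither stability nor an efficient recovery algorithm, and we have not optimized the exponents. We do not know whether exactly $2m(d+2)+1$ points can be produced in polynomial time.
\end{remark}

\subsection{A Lower Bound}

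\begin{theorem}\label{th:lower}
Let $\sigma=\mathrm{Sigmoid}$ or $\sigma=\tanh$. For every $\XX\subset\R^d$ with $\#\XX\le 2md$, there are two inequivalent irreducible networks, each with exactly $m$ neurons, that agree on $\XX$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

Varieties are complex, and $\|\cdot\|$ denotes the largest modulus of an entry. We use B\'ezout's inequality in the following form: the degrees of the irreducible components of a subset of $\CC^\nu$ defined by polynomials of degree at most $\kappa$ add up to at most $\kappa^\nu$.

We begin with three general tools.

\begin{lem}[{\cite[Lemma 1]{Sus}}]\label{lem:ind}
Suppose that all $\va_k\neq\boldsymbol 0$ and that $(\va_k,b_k)\ne\pm(\va_l,b_l)$ for $k\neq l$. Then the functions $1$ and $\tanh(\inner{\va_k,\cdot}+b_k)$ are linearly independent.
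\end{lem}

For an irreducible subvariety $Y$ of $(\CC^*)^r\times\CC^{\nu-r}$, let $L(Y)\subseteq\CC^r$ be the span of the vectors $(\xi_1/z_1,\ldots,\xi_r/z_r)$, where $z$ is a smooth point of $Y$ and $\xi$ is tangent to $Y$ at $z$. Orthogonal complements refer to the standard bilinear pairing. The next theorem is proved in Section \ref{sec:ax}.

\begin{theorem}\label{th:ax}
Let $\nu\ge2$. Every irreducible closed subvariety $V$ of $(\CC^*)^r\times\CC^{\nu-r}$ lies in an irreducible closed subvariety $W$ such that:
\begin{enumerate}[{\rm (i)}]
\item every polynomial of degree at most $\nu$ that vanishes on $V$ vanishes on $W$;
\item $\dim L(W)-\dim W\le\dim L(V)-\dim V$;
\item $L(W)$ is spanned by integer vectors of norm at most $\nu^{4\nu^2}$;
\item the monomial $z^\lambda$ is constant on $W$ for each $\lambda\in\Z^r\cap L(W)^\perp$, and $L(V)\subseteq L(W)$.
\end{enumerate}
\end{theorem}

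Let $h$ be the absolute logarithmic Weil height. The \emph{length} of a polynomial is the sum of the moduli of its coefficients. A root of a nonzero integer polynomial has height at most the logarithm of the length. By the theorem of Blanksby and Montgomery \cite{BM}, a nonzero algebraic number $\beta$ of degree $D$ that is not a root of unity has Mahler measure at least $1+(52D\log 6D)^{-1}$. In particular,
\begin{equation}\label{eq:BM}
h(\beta)\ge 2^{-8}D^{-3}.
\end{equation}
The following upper bound is a standard type of elimination estimate. We prove it by Perron's method of algebraic dependence.

\begin{lem}\label{lem:height}
Let $\delta$ be a positive integer, and let $f_1,\ldots,f_r\in\Z[z_1,\ldots,z_\nu]$ have degree at most $\delta$ and length at most $2^\delta$. Let $Y$ be an irreducible component of their zero set, of codimension $r$, on which $z_1$ has the constant value $\gamma$. Put $B:=2((\nu+1)\delta)^\nu$. Then $\gamma$ is algebraic of degree at most $B$, and $h(\gamma)\le B^2$.
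\end{lem}
\begin{proof}
Let $f_{r+1},\ldots,f_\nu$ be coordinates that form a transcendence basis of $\CC(Y)$. We seek an integer polynomial $P\ne0$, of degree less than $B$ in each of its $\nu+1$ variables, with $P(f_1,\ldots,f_\nu,z_1)=0$. This is a linear system in $B^{\nu+1}$ unknowns. It has at most $((\nu+1)\delta B)^\nu=B^{\nu+1}/2$ equations, with coefficients bounded by $2^{\delta\nu B}$. Siegel's lemma gives a solution with coefficients bounded by $B^{\nu+1}2^{\delta\nu B}$.

Write $P=\sum_\mu y_1^{\mu_1}\cdots y_r^{\mu_r}P_\mu(y_{r+1},\ldots,y_{\nu+1})$, and let $e$ be the least $|\mu|$ with $P_\mu\ne0$. A general point $p\in Y$ is isolated in its fibre under $f=(f_1,\ldots,f_\nu)$, so $f$ is open at $p$. Put $y:=(f_{r+1}(p),\ldots,f_\nu(p))$. For each $\xi\in\CC^r$ there are points $p_\epsilon$, tending to $p$ as $\epsilon\to0$, with $f(p_\epsilon)=(\epsilon\xi,y)$. Evaluate the relation at $p_\epsilon$, divide by $\epsilon^e$ and pass to the limit. This gives $\sum_{|\mu|=e}\xi^\mu P_\mu(y,\gamma)=0$.

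Since $\xi$ is arbitrary and $y$ is general, $P_\mu(\cdot,\gamma)\equiv0$ whenever $|\mu|=e$. Hence $\gamma$ is a root of a nonzero integer polynomial of degree less than $B$ and length at most $B^{\nu+2}2^{\delta\nu B}\le\exp(B^2)$.
\end{proof}

We next record some properties of the construction. The inequalities
\[
R\ge20,\quad \log_2R\le \tfrac R4,\quad N\le \tfrac R2,\quad 2md\le \tfrac R{10},\quad 2m(d+2)\le\tfrac{3R}{10},\quad 2m(d+2+N)\le R
\]
will be used without comment. Put $\vv_j:=(1,j,\ldots,j^{d-1})^T$ and $\eta:=2^{-R^3}$. Any $d$ of the $\vv_j$ are linearly independent, and $\|\vx_j-\theta^j\vv_j\|<1$. If $M$ is an invertible integer matrix of order at most $R$ with $\|M\|\le R^R$, then Cramer's rule gives, for every complex vector $y$,
\begin{equation}\label{eq:cramer}
\|y\|\le R^{R^2}\|My\|,\qquad\text{where } R^{R^2}\eta<1.
\end{equation}

\begin{lem}\label{lem:hyper}
An affine hyperplane contains at most $d$ of the points $\vx_j$.
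\end{lem}
\begin{proof}
Take the matrix with rows $(1,\vx_j^T)$ for indices $j_0<\cdots<j_d$. Divide the row with index $j$ by $\theta^j$, and multiply the first column by $\theta^{j_0}$. The result is entrywise within $1/\theta$ of the invertible matrix with rows $(1,\vv_{j_0}^T),(0,\vv_{j_1}^T),\ldots,(0,\vv_{j_d}^T)$. Since $R/\theta\le\eta$, it is invertible by \eqref{eq:cramer}.
\end{proof}

For the rest of this section, suppose that two inequivalent networks with at most $m$ neurons agree at $\vx_1,\ldots,\vx_N$. Let
\[
\varphi(z):=\tanh(z/2)=2\,\mathrm{Sigmoid}(z)-1=\frac{\exp(z)-1}{\exp(z)+1}.
\]
In the difference of the two networks, absorb the constant neurons, merge the neurons that agree up to sign, and discard zero terms. Since $\varphi$ is odd, we can make all outer weights positive. After scaling we obtain a function
\[
F(\vx)=s_0+\sum_{k=1}^n s_k\,\varphi(\inner{\va_k,\vx}+b_k),\qquad 1\le n\le 2m,
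\]
that vanishes at every $\vx_j$, where for $1\le k,l\le n$
\begin{equation}\label{eq:reduced}
s_1=1,\qquad s_k>0,\qquad \va_k\ne\boldsymbol0,\qquad (\va_k,b_k)\ne\pm(\va_l,b_l)\ \text{ if } k\ne l.
\end{equation}

Introduce variables $\vw=(S_0,S_2,\ldots,S_n,C_1,\ldots,C_n)$ and $\vu=(u_1,\ldots,u_n)$. Set $S_1:=1$ and
\[
\Phi(\vw,\vu):=S_0\prod_{l=1}^n(C_lu_l+1)+\sum_{k=1}^nS_k(C_ku_k-1)\prod_{l\ne k}(C_lu_l+1).
\]
This polynomial has degree at most one in each $u_k$, degree $n+1$ in $\vw$, and length at most $(n+1)2^n$. Put $E_j:=(j+1)dG_j$ and $E:=E_N$. Then $2^{E_j}\vx_1,\ldots,2^{E_j}\vx_j$ have positive integer entries. For $\vq\in(\CC^*)^{n\times d}$ let
\[
\vu_j(\vq):=\Big(\prod_{i=1}^d q_{k,i}^{\,2^Ex_{j,i}}\Big)_{k=1}^n,
\]
and for $0\le J\le N$ let
\[
Z_J:=\big\{(\vq,\vw)\in(\CC^*)^{n\times d}\times\CC^{2n}:\ \Phi(\vw,\vu_j(\vq))=0\text{ for }1\le j\le J\big\}.
\]
The function $F$ gives a point $p^*=(\vq^*,\vw^*)\in Z_N$, namely
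\[
q^*_{k,i}=\exp(2^{-E}a_{k,i}),\qquad S_k^*=s_k,\qquad C_k^*=\exp(b_k).
\]
We write $\vu_j^*:=\vu_j(\vq^*)=(\exp\inner{\va_k,\vx_j})_{k}$. Products and exponentials of vectors are taken entrywise. With $\ve_1,\ldots,\ve_n$ the standard basis of $\R^n$, define
\[
\mathcal M_{j,k}:=\{\ve_k\}\cup\{\ve_k+\ve_l:\ l\ne k,\ \inner{\va_k+\va_l,\vx_j}+b_k+b_l=0\}.
\]

\begin{lem}\label{lem:cancel}
Let $\Gamma\subseteq\R^n$ be a subspace with $\Phi(\vw^*,\vu_j^*\exp(\vg))=0$ for all $\vg\in\Gamma$. Then for each $k$ some $\mu\in\mathcal M_{j,k}$ is orthogonal to $\Gamma$.
\end{lem}
\begin{proof}
Put $z_l:=\inner{\va_l,\vx_j}+b_l$, and take $\vg\in\Gamma$ with $g_k\ne0$. Then $s_0+\sum_ls_l\varphi(g_l\tau+z_l)=0$ for all real $\tau$. By Lemma \ref{lem:ind} in one variable, the terms with $(g_l,z_l)=\pm(g_k,z_k)$ cancel. Their weights $s_l$ are positive, so $(g_l,z_l)=-(g_k,z_k)$ for some $l\neq k$. Thus the finitely many hyperplanes $\mu^\perp$, $\mu\in\mathcal M_{j,k}$, cover $\Gamma$. One of them must contain it.
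\end{proof}

The next lemma is the geometric half of the argument.

\begin{lem}\label{lem:dim}
Let $V\subseteq Z_J$ be an irreducible closed subvariety that contains $p^*$ and on which $\vq$ is not constant. Then $\dim V\le n(d+2)-J$.
\end{lem}
\begin{proof}
Adjoin $\vu_1,\ldots,\vu_J$ as coordinates. This embeds $V$ in $(\CC^*)^{nd+nJ}\times\CC^{2n}$, whose dimension $\nu$ satisfies $2n+1\le\nu\le R$. Every vector of $L(V)$ has the form
\begin{equation}\label{eq:alpha}
(2^{-E}\alpha,\ \alpha\vx_1,\ldots,\alpha\vx_J),\qquad \alpha\in\CC^{n\times d}.
\end{equation}
Let $A$ be the space of the matrices $\alpha$ that occur. Then $\dim A=\dim L(V)$, and $A\neq0$ because $\vq$ is not constant. Fix a nonzero $\alpha^0\in A$ and a row index $k$ with $\|\alpha^0_k\|=\|\alpha^0\|$.

Take $W\supseteq V$ from Theorem \ref{th:ax} and put $T:=L(W)$. By part (i), each $\Phi(\vw,\vu_j)$, $j\le J$, vanishes on $W$.

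\textbf{Step 1: The dimension of $W$.}
For $0\le j\le J$, let $T_j$ be the projection of $T$ to the blocks $(\vq,\vu_1,\ldots,\vu_j)$. Let $W_j\subseteq(\CC^*)^{nd+nj}\times\CC^{2n}$ be the closure of the projection of $W$ to these blocks and $\vw$. For $j\ge1$ let $\Gamma_j\subseteq\CC^n$ be the kernel of $T_j\to T_{j-1}$. It is defined over $\Q$.

By part (iv), the monomials with integer exponents in $T_j^\perp$ are constant on $W_j$. Hence $\dim W_0\le\dim T_0+2n$, and each fibre of $W_j\to W_{j-1}$ lies in finitely many cosets of the torus $\exp(\Gamma_j)$. So
\[
\dim W_j-\dim W_{j-1}\le\dim\Gamma_j.
\]
Call $j$ \emph{exceptional} if equality holds, and let $e$ be the number of exceptional indices. Summing over $j$ gives $\dim W\le\dim T+2n-(J-e)$. By part (ii),
\begin{equation}\label{eq:dimV}
\dim V\le\dim A+2n-J+e.
\end{equation}
It remains to prove that $\dim A\le nd-e$.

\textbf{Step 2: Each exceptional index gives an approximate relation on $A$.}
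Let $j$ be exceptional. By the fibre dimension theorem, every component of a nonempty fibre of $W_j\to W_{j-1}$ has dimension at least $\dim\Gamma_j$. The fibre through the image of $p^*$ therefore contains the whole coset $\vu_j^*\exp(\Gamma_j)$. Lemma \ref{lem:cancel}, applied to $\Gamma_j\cap\R^n$, gives $\mu_j\in\mathcal M_{j,k}$ orthogonal to $\Gamma_j$.

Thus, on $T$, the pairing of $\mu_j$ with the block $\vu_j$ is a linear combination of the coordinates in the blocks $\vq,\vu_1,\ldots,\vu_{j-1}$. Evaluate this on a basis of $T$ given by part (iii) and apply Cramer's rule. The coefficients can then be chosen with total modulus at most $2R\cdot R!\cdot R^{4R^3}\le R^{5R^3}$.

For $\alpha\in A$ the vector \eqref{eq:alpha} lies in $T$, and its coordinates in those earlier blocks are bounded by $R^R\theta^{j-1}\|\alpha\|$. Also $|\mu_j^T\alpha(\vx_j-\theta^j\vv_j)|\le2d\|\alpha\|$. Dividing by $\theta^j$, we obtain
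\begin{equation}\label{eq:approx}
|\mu_j^T\alpha\vv_j|\le R^{6R^3}\theta^{-1}\|\alpha\|\le\eta\|\alpha\|\qquad\text{for all }\alpha\in A.
\end{equation}

\textbf{Step 3: These relations are independent.}
Fewer than $d$ exceptional indices have $\mu_j=\ve_k$. Otherwise \eqref{eq:approx} and \eqref{eq:cramer}, applied to a Vandermonde matrix, would give $\|\alpha_k^0\|<\|\alpha^0\|$.

For each $l\neq k$, at most $d$ exceptional indices have $\mu_j=\ve_k+\ve_l$. Indeed, the affine function $\inner{\va_k+\va_l,\cdot}+b_k+b_l$ is nonzero by \eqref{eq:reduced}, and it vanishes at $\vx_j$ for each such $j$, so Lemma \ref{lem:hyper} applies.

Use the rows $\alpha_k$ and $\alpha_k+\alpha_l$, $l\ne k$, as coordinates on $\CC^{n\times d}$. Each of the $e$ forms $\alpha\mapsto\mu_j^T\alpha\vv_j$ involves one of these rows, and each row is involved in at most $d$ forms. The forms are therefore linearly independent. Complete them to a basis of the dual space with $nd-e$ entries of $\alpha$. By \eqref{eq:cramer} and \eqref{eq:approx}, an element of $A$ for which these entries vanish is zero. Hence $\dim A\le nd-e$, and \eqref{eq:dimV} gives the result.
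\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The integer part of $x_{j,i}$ has at most $R^6$ binary digits. Its fractional part has at most $E\le R^2G_N$ digits, and $\ell_N\le1+4m/t$. This gives the bound on the bit length.

We now derive a contradiction from the existence of $F$. Choose an irreducible component $V_N$ of $Z_N$ through $p^*$. Working downward, choose an irreducible component $V_{j-1}$ of $Z_{j-1}$ containing $V_j$. Then
\[
Z_0=V_0\supseteq V_1\supseteq\cdots\supseteq V_N\ni p^*.
\]
By Lemma \ref{lem:dim}, $\vq$ is constant on $V_{n(d+2)}$. Let $J\ge1$ be the first index for which $\vq$ is constant on $V_J$. Then $V_J\ne V_{J-1}$. Lemma \ref{lem:dim} for $V_{J-1}$, together with the fact that $Z_J$ is defined by $J$ equations, gives
\begin{equation}\label{eq:VJ}
\dim V_J=n(d+2)-J.
\end{equation}
For $j\geq J$ we have $V_j=\{\vq^*\}\times Y_j$, where $Y_j$ is an irreducible component of
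\begin{equation}\label{eq:Yj}
\{\vw\in\CC^{2n}:\ \Phi(\vw,\vu_1^*)=\cdots=\Phi(\vw,\vu_j^*)=0\}.
\end{equation}

\textbf{Step 1: The inner weights have bounded divisibility.}
Put $G:=G_J$ and $\delta:=2^{R^2G}$. The equations of $Z_J$ are integer polynomials in $\vw$ and $\vq':=\vq^{2^{E-E_J}}$. In these variables their degree is at most $2^{E_J+R^6}\le\delta$ and their length is at most $2^\delta$. The map $\vq\mapsto\vq'$ is a finite unramified covering, so the image of $V_J$ is a component of their zero set in $(\CC^*)^{n\times d}\times\CC^{2n}$. It has codimension $J$ by \eqref{eq:VJ}.

Apply Lemma \ref{lem:height} to the closure of this image and to each entry of $\vq'$. Here $\nu=n(d+2)$ and $B\le2\delta^{2\nu}\le2^{R^3G}$. The entries of $\vq'$ have the values $\exp(2^{-E_J}a_{k,i})$. Hence the real field $K:=\Q(\exp(a_{k,i}):k,i)$ satisfies
\[
[K:\Q]\le B^{nd}\le2^{R^4G/10},\qquad h(\exp(a_{k,i}))\le2^{E_J}B^2\le2^{3R^3G}.
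\]

Let $\Lambda$ be the additive group $\{y\in\R:\exp(y)\in K\}$. Let $a$ be a nonzero number of the form $a_{1,i}$ or $a_{1,i}+a_{l,i}$. We claim that
\begin{equation}\label{eq:indiv}
Ma\notin2^{G_j}\Lambda\qquad\text{for all integers }1\le M\le2^{R^2}\text{ and all $j$ with }\ell_j>\ell_J.
\end{equation}
Otherwise $\exp(Ma)=\beta^{2^{G_j}}$ for some $\beta\in K$ with $\beta>0$ and $\beta\ne1$. By \eqref{eq:BM},
\[
2^{-8-3R^4G/10}\le h(\beta)\le2^{R^2+1+3R^3G-G_j}.
\]
This is impossible, because $G_j\ge R^4G$ and $R\ge20$.

\textbf{Step 2: If $\ell_j>\ell_J$, then $V_j\ne V_{j-1}$.}
Note that $j>J$. Suppose that $V_j=V_{j-1}$, so that $\Phi(\cdot,\vu_j^*)$ vanishes on $Y_{j-1}$. Let
\[
K':=\Q\big(\exp(2^{-E_{j-1}}a_{k,i}):k,i\big)\subset\R.
\]
Let $K''$ be obtained from $K'$ by adjoining all roots of unity, and let $\mathcal G:=\mathrm{Gal}(\overline\Q/K'')$. The system \eqref{eq:Yj} for the index $j-1$ has coefficients in $K'$, so $\mathcal G$ permutes its components. By B\'ezout's inequality, the stabilizer $\mathcal G_0$ of $Y_{j-1}$ has index at most $(n+1)^{2n}$.

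Each entry of $\vu_j^*$ has a power in $K$. Thus $\chi(\tau):=\tau(\vu_j^*)/\vu_j^*$ defines a homomorphism from $\mathcal G$ to the $n$-tuples of roots of unity. For $\tau\in\mathcal G_0$, the conjugate polynomial $\Phi(\cdot,\vu_j^*\chi(\tau))$ also vanishes on $Y_{j-1}$, and in particular at $\vw^*$. Expand
\[
\Phi(\vw^*,\vu_j^*\zeta)=\sum_{I\in\{0,1\}^n}c_I\zeta^I,\qquad\zeta\in\CC^n.
\]
Call $I$ and $I'$ equivalent if the characters $\chi^I$ and $\chi^{I'}$ agree on $\mathcal G_0$. Distinct characters are linearly independent, so the $c_I$ sum to zero over each class.

Let $\mathcal D\subseteq\{-1,0,1\}^n$ be the set of differences of equivalent vectors, and let $\Gamma:=\mathcal D^\perp\subseteq\R^n$. For $\vg\in\Gamma$, the number $\inner{I,\vg}$ depends only on the class of $I$. Hence $\Phi(\vw^*,\vu_j^*\exp(\vg))=0$. By Lemma \ref{lem:cancel}, some $\mu\in\mathcal M_{j,1}$ lies in the span of $\mathcal D$.

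Put $\va:=\sum_k\mu_k\va_k\in\Lambda^d$. This vector is nonzero. For $\mu=\ve_1$ this is part of \eqref{eq:reduced}. For $\mu=\ve_1+\ve_l$, the equality $\va=\boldsymbol 0$ and the definition of $\mathcal M_{j,1}$ would give $b_1+b_l=0$ as well, contrary to \eqref{eq:reduced}.

By Cramer's rule, $M_1\mu$ is an integer combination of elements of $\mathcal D$ for some integer $1\le M_1\le n!$. The character $\chi^{M_1\mu}$ is then trivial on $\mathcal G_0$, so its order $M_2$ on $\mathcal G$ is at most $(n+1)^{2n}$. Therefore
\[
\gamma:=\exp(M_1M_2\inner{\va,\vx_j})\in K''.
\]
Since $K''/K'$ is abelian, the real field $K'(\gamma)$ is Galois over $K'$. The conjugates of $\gamma$ over $K'$ are thus real, and they differ from $\gamma$ by roots of unity. Hence $\gamma^2\in K'$.

We now use the classical trace argument for real radicals (compare \cite{Mor}). Let $\beta\in K'$ be positive, with a power in $K$, and of degree $r$ over $K$. All its conjugates over $K$ have modulus $\beta$, so its norm from $K(\beta)$ is $\pm\beta^r$. Its minimal polynomial is therefore $X^r-\beta^r$, and $\mathrm{Tr}_{K'/K}\beta=0$ unless $\beta\in K$. By the definition of $K'$, we can write $\gamma^2=\sum_\iota \kappa_\iota\exp(y_\iota)$ with $\kappa_\iota\in K$ and $y_\iota\in2^{-E_{j-1}}\Lambda$. Divide by $\gamma^2$ and take traces. It follows that $\exp(y_\iota)/\gamma^2\in K$ for some $\iota$. With $M:=2M_1M_2\le2^{R^2}$, we conclude that
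\begin{equation}\label{eq:old}
M\inner{\va,\vx_j}\in2^{-E_{j-1}}\Lambda\subseteq2^{-jdG_j}\Lambda.
\end{equation}

Let $a$ be the last nonzero entry of $\va$, and let $i$ be its position. By \eqref{eq:points},
\[
\inner{\va,\vx_j}-2^{-(jd+i)G_j}a\in2^{-(jd+i-1)G_j}\Lambda.
\]
Together with \eqref{eq:old}, this gives $Ma\in2^{G_j}\Lambda$, which contradicts \eqref{eq:indiv}.

\textbf{Step 3: Counting dimensions.}
Let $J':=\max\{J,2md\}$, so that $J'\le 2m(d+2)$. By \eqref{eq:VJ} and the inclusion $Y_J\subseteq\CC^{2n}$,
\[
\dim V_{J'}\le\min\{n(d+2)-J,\ 2n\}\le2m(d+2)-J'.
\]
Every $j$ with $J'+t\le j\le N$ has $\ell_j>\ell_{J'}\ge\ell_J$. By Step 2 and irreducibility, $\dim V_j<\dim V_{j-1}$ for each such $j$. There are $2m(d+2)-J'+1$ of them, which is more than $\dim V_{J'}$. Since $V_N$ is nonempty, this is the required contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:ax}}\label{sec:ax}

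The given equations of a variety may vanish on it with high multiplicity. Lemma \ref{lem:reduced} below removes the multiplicity at the cost of a factor $\nu^2$ in the degree, and this keeps the final bound singly exponential. It rests on a classical property of the Bezoutian.

\begin{lem}\label{lem:sep}
Let $p$ be an isolated point of a set $Z\subseteq\CC^\rho$ defined by polynomials of degree at most $\kappa$. Then some polynomial $P_p$ of degree at most $\rho(\kappa-1)$ equals $1$ at $p$ and vanishes on $Z\setminus\{p\}$.
\end{lem}
\begin{proof}
Take general linear combinations $f_1,\ldots,f_\rho$ of the defining polynomials. They still have $p$ as an isolated common zero. Write
\[
f_i(z)-f_i(\zeta)=\sum_lg_{il}(z,\zeta)(z_l-\zeta_l),\qquad \deg g_{il}\le\kappa-1,
\]
and define, using the Grothendieck residue,
\[
P_p(z):=\mathrm{Res}_{\zeta=p}\ \frac{\det(g_{il}(z,\zeta))\,d\zeta_1\wedge\cdots\wedge d\zeta_\rho}{f_1(\zeta)\cdots f_\rho(\zeta)}.
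\]
The transformation law for residues \cite[Chapter 5]{GH} gives $P_p(p)=1$. Now let $z\in Z\setminus\{p\}$. By Cramer's rule, each $(z_l-\zeta_l)\det(g(z,\zeta))$ lies in the ideal $(f_1(\zeta),\ldots,f_\rho(\zeta))$. Some factor $z_l-\zeta_l$ is a unit at $\zeta=p$. So the determinant lies in this ideal locally at $p$, and the residue vanishes.
\end{proof}

We also use Chardin's bound \cite{Cha}: if $W\subseteq\CC^\nu$ is irreducible of dimension $e$, then the restrictions to $W$ of the polynomials of degree at most $D$ form a space of dimension
\begin{equation}\label{eq:chardin}
H_W(D)\le\deg W\cdot\tbinom{D+e}{e}.
\end{equation}

\begin{lem}\label{lem:reduced}
Let $\nu\ge2$, and let $W$ be an irreducible component, of codimension $\rho$, of a subset $Z\subseteq\CC^\nu$ defined by polynomials of degree at most $\kappa$. Then there are polynomials $g_1,\ldots,g_\rho$ of degree at most $\nu^2\kappa$ that vanish on $W$ and have independent differentials at a general point of $W$.
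\end{lem}
\begin{proof}
We may assume that $\rho\ge1$. Put $e:=\nu-\rho$, $\Delta:=\deg W$, $D:=\nu^2\kappa$ and $D_0:=2\rho\kappa\le D$. Choose linear coordinates $(y,z)\in\CC^e\times\CC^\rho$ for which $y:W\to\CC^e$ is finite of degree $\Delta$.

Suppose that the conclusion fails. By linear algebra over $\CC(W)$, there is a polynomial vector $\xi=(\xi_1,\ldots,\xi_\rho)$, not identically zero on $W$, such that
\begin{equation}\label{eq:xi}
\deg g\le D,\quad g|_W=0\qquad\Longrightarrow\qquad(\xi\cdot\nabla_zg)|_W=0.
\end{equation}
For general $y_0$, the fibre of $W$ over $y_0$ consists of $\Delta$ unramified points. They are isolated in $Z\cap\{y=y_0\}$, and $\xi$ is nonzero at each of them. Take the polynomials $P_p(z)$ of Lemma \ref{lem:sep} for these points. Sums of affine multiples of the $P_p^2$ have degree at most $D_0$, and they realize arbitrary values and $z$-gradients on the fibre. Hence there are polynomials $Q_1(z),\ldots,Q_{2\Delta}(z)$ of degree at most $D_0$ for which the vectors
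\[
\big(Q_i(p),\ \xi(p)\cdot\nabla_zQ_i(p)\big)_{p\text{ in the fibre}}\in\CC^{2\Delta}
\]
are linearly independent. The same then holds over all $y$ near $y_0$.

Suppose that $g=\sum_ir_i(y)Q_i(z)$ vanishes on $W$, where $\deg r_i\le D-D_0$. By \eqref{eq:xi} and this independence, all $r_i$ vanish near $y_0$, and so identically. Therefore $H_W(D)\ge2\Delta\binom{D-D_0+e}{e}$. But $2eD_0=4e\rho\kappa\le D$, so
\[
\binom{D-D_0+e}{e}\Big/\binom{D+e}{e}=\prod_{i=1}^e\Big(1-\frac{D_0}{D+i}\Big)\ge1-\frac{eD_0}{D+1}>\frac12.
\]
This contradicts \eqref{eq:chardin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ax}]
For $\lambda\in\CC^r$ put $\omega_\lambda:=\sum_i\lambda_i\,dz_i/z_i$. These forms are closed, and $L(Y)^\perp$ consists of the $\lambda$ for which $\omega_\lambda$ restricts to zero on the smooth locus of $Y$.

\textbf{Step 1: The choice of $W$.}
For $0\le i\le\nu+1$, consider the common zero set in $\CC^\nu$ of all polynomials of degree at most $\nu^{3i+1}$ that vanish on $V$. These sets decrease with $i$. Choose irreducible components $W_i$ of them with $V\subseteq W_{\nu+1}\subseteq\cdots\subseteq W_0$. Comparing dimensions, we find $i\le\nu$ with $W_i=W_{i+1}$. Put $\kappa:=\nu^{3i+1}$, and let $W$ be the part of $W_i$ in $(\CC^*)^r\times\CC^{\nu-r}$. Then $\deg W\le\kappa^\nu\le\nu^{4\nu^2}$, and
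\begin{equation}\label{eq:plateau}
\deg g\le\nu^3\kappa,\quad g|_V=0\qquad\Longrightarrow\qquad g|_W=0.
\end{equation}
This proves (i).

\textbf{Step 2: Proof of {\rm (ii)}.}
Take $g_1,\ldots,g_\rho$ from Lemma \ref{lem:reduced} for $W_i$. Among the forms $\omega_\lambda$ with $\lambda\in L(V)^\perp$, choose a maximal family $\omega_1,\ldots,\omega_p$ whose restrictions to $W$ are independent over $\CC(W)$. Form the matrix whose rows are the coefficients of
\[
dg_1,\ldots,dg_\rho,\qquad z_1\cdots z_r\,\omega_1,\ \ldots,\ z_1\cdots z_r\,\omega_p.
\]
Its entries are polynomials of degree at most $\nu^2\kappa$, and its generic rank on $W$ is $\rho+p$. Let $M$ be a minor of order $\rho+p$ that is not identically zero on $W$. Since $\deg M\le\nu^3\kappa$, \eqref{eq:plateau} shows that $M$ is not identically zero on $V$.

The open set $U:=W\cap\{M\ne0\}$ is smooth by the Jacobian criterion, and $\omega_1,\ldots,\omega_p$ are independent on each of its tangent spaces. These forms vanish on the tangent spaces of $V\cap U$ at its smooth points. Hence
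\begin{equation}\label{eq:p}
p\le\dim W-\dim V.
\end{equation}

Let $\lambda\in L(V)^\perp$. By maximality and Cramer's rule, on $U$ we have
\[
\omega_\lambda=\sum_{l=1}^pf_l\,\omega_l,\qquad f_l=M_l/M,\qquad\deg M_l\le\nu^3\kappa.
\]
Differentiating gives $\sum_ldf_l\wedge\omega_l=0$. Contract this with a vector $\xi$ tangent to $V$ at a smooth point of $V\cap U$. Since $\omega_l(\xi)=0$, we get $\sum_ldf_l(\xi)\,\omega_l=0$, so every $df_l(\xi)$ vanishes. Thus $f_l$ has a constant value $c_l$ on $V\cap U$. By \eqref{eq:plateau}, $M_l-c_lM$ vanishes on $W$. Hence $\omega_\lambda-\sum_lc_l\omega_l$ restricts to zero on $W$.

This shows that $\dim L(V)^\perp\le\dim L(W)^\perp+p$. Together with \eqref{eq:p}, it proves (ii).

\textbf{Step 3: Proof of {\rm (iii)} and {\rm (iv)}.}
Let $\widetilde W$ be the normalization of the projective closure of $W$. To each prime divisor $P$ of $\widetilde W$ attach the integer vector $(\mathrm{ord}_Pz_1,\ldots,\mathrm{ord}_Pz_r)$, and let $T\subseteq\CC^r$ be the span of these vectors. For $l\le r$, the divisor of $z_l$ is a difference of two pulled-back hyperplane sections. Each of these is effective of degree $\deg W$, so the attached vectors have norm at most $\deg W$.

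If $\lambda\in L(W)^\perp$, then $\omega_\lambda$ has zero residue along every $P$, so $\lambda\in T^\perp$. Conversely, $T^\perp$ is spanned by integer vectors $\lambda$. For each of them, $z^\lambda$ has no zeros or poles on $\widetilde W$. It is therefore constant, and $\lambda\in L(W)^\perp$. Hence $T=L(W)$, which proves (iii). These monomials are also constant on $V$, so $L(W)^\perp\subseteq L(V)^\perp$. This proves (iv).
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use the Borsuk--Ulam theorem, as is customary for lower bounds on nonlinear widths \cite{DHM}. Both activations give the same functions with the same numbers of neurons, so we may take $\sigma=\tanh$. We may also enlarge $\XX$ to exactly $2md$ points.

To a point $(\va_1,\ldots,\va_{2m},c)$ of the unit sphere in $\R^{2md+1}$, associate
\[
F(\vx):=c+\sum_{k=1}^{2m}2^k\tanh(\inner{\va_k,\vx}).
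\]
The vector of values $F|_\XX\in\R^{2md}$ is a continuous odd function on the sphere, so it vanishes at some point. At that point some $\va_k$ is nonzero, since otherwise $F\equiv\pm1$.

Discard the terms with $\va_k=\boldsymbol0$, and merge those whose $\va_k$ agree up to sign. Each resulting coefficient is a signed sum of distinct powers of two, so it is nonzero. Between $1$ and $2m$ neurons remain, and $F\not\equiv0$ by Lemma \ref{lem:ind}.

If their number is odd, replace one term $s\psi$ by the two terms $2s\psi$ and $-s\psi$. We now have $2r\le2m$ terms. Divide them into two groups of $r$, separating the two copies of $\psi$ if there are any. This writes $F=f_\NN-f_{\NN'}$ with $r$ neurons in each network. Add to both networks the same $m-r$ nonconstant neurons, distinct up to sign from each other and from those already present. By Lemma \ref{lem:ind}, both networks are irreducible with exactly $m$ neurons. They agree on $\XX$ and are not equivalent.
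\end{proof}

\end{document}
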